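# A Short Proof That Empirical Accuracy-Fairness Trade-offs Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is as fair as possible on its training data, given its accuracy, need not be so on the population. Taufiq, Ton and Liu showed that its distance from the optimal trade-off curve is $\widetilde O(n^{-\gamma})$ when the curve is Lipschitz and the model class has Rademacher complexity $O(n^{-\gamma})$. We give a short proof of their theorem. One algebraic identity removes the need for concentration of conditional averages, so the gap is controlled on every sample by a single unconditional deviation. The only result we quote is McDiarmid's inequality. The proof gives explicit constants, needs no minimum group size, and covers all accuracy thresholds at once.

## 1 Introduction

Auditing the fairness of a model requires a benchmark. A natural one is the smallest fairness violation that its model class allows at the same accuracy. Taufiq, Ton and Liu [8] construct confidence intervals for this benchmark. Their lower interval contains an unknown gap $\Delta(h)$, the amount by which the trained model $h$ misses the benchmark. Their main theorem [8, Section 3.2.3 and Appendix A.2] answers the resulting question:

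> *If a classifier attains the best trade-off on $n$ training points, how far can it be from the best trade-off on the population?*

The existing proof has two complications. Firstly, fairness metrics are averages over groups of random size. These are handled by a lemma of Agarwal et al. [1], which conditions on group membership, applies uniform convergence within each group, and controls the group sizes by a Chernoff bound. Secondly, the trained model is compared with an auxiliary optimiser, whose feasibility is established through further probability estimates.

Both complications can be removed. Our contributions are as follows:

- We bound the gap, for every sample, by a constant times one unconditional deviation $D$. The proof never divides by an empirical group size, and it applies even if a group is missing from the sample.
- We bound $D$ by the standard symmetrisation argument, given in full. This proves the theorem under its original assumptions, using no lemma from [1] or [8].
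- The same proof covers all thresholds simultaneously, as well as models that are not exactly optimal on the training data.

## 2 Preliminaries

**Notation.** Let $Z=(X,A,Y)$ consist of features, a sensitive attribute and a label in $\{0,1\}$. The training points $Z_1,\dots,Z_n$ are independent copies of $Z$. We write $Pf=\mathbb E f(Z)$ and $P_nf=\frac1n\sum_i f(Z_i)$. The class $\mathcal H$ consists of classifiers $h:\mathcal X\to\{0,1\}$, and $\mathrm{acc}(h)=\mathbb P(h(X)=Y)$. As usual, suprema over $\mathcal H$ are taken to be measurable.

**Fairness violations.** Following [1, 8], fix events $\mathcal E_1,\dots,\mathcal E_m$ determined by $Z$, with probabilities $p_j>0$, and functions $g_j$ with values in $[0,1]$. Put

$$\mu_j(h)=\mathbb E[g_j(Z,h(X))\mid\mathcal E_j].$$

We allow any violation $\Phi(h)=F(\mu_1(h),\dots,\mu_m(h))\in[0,1]$ for which

$$|F(s)-F(t)|\le\sum_j c_j|s_j-t_j|\quad\text{on }[0,1]^m,\qquad\text{and we set}\quad\kappa=\sum_j\frac{c_j}{p_j}.$$

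This includes the form $\big|\sum_j\mathbb E[g_j\mid\mathcal E_j]\big|$ used in [8], for bounded $g_j$ of either sign, since shifts and scalings can be absorbed into $F$. It covers demographic parity, equalized opportunity and equalized odds.

Hats denote the same quantities computed on the training sample. If no training point lies in $\mathcal E_j$, then $\hat\mu_j$ may be assigned any fixed value in $[0,1]$.

### 2.1 Problem setup

For $\psi\in[0,1]$, the optimal trade-off and the gap are

$$\tau(\psi)=\inf\{\Phi(h'):h'\in\mathcal H,\ \mathrm{acc}(h')\ge\psi\},\qquad\Delta(h)=\Phi(h)-\tau(\mathrm{acc}(h)).$$

As in [8], $\tau(\psi)=1$ when no classifier reaches accuracy $\psi$. The models of interest are the solutions of

$$\min_{h'\in\mathcal H}\widehat\Phi(h')\quad\text{subject to}\quad\widehat{\mathrm{acc}}(h')\ge\delta.\tag{1}$$

We also use the *empirical gap*

$$\widehat\Delta(h)=\widehat\Phi(h)-\inf\{\widehat\Phi(h'):h'\in\mathcal H,\ \widehat{\mathrm{acc}}(h')\ge\widehat{\mathrm{acc}}(h)\}\ \ge 0.$$

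If $h$ solves (1), every $h'$ in this infimum is feasible for (1), so $\widehat\Delta(h)=0$.

The two assumptions are those of [8].

**Assumption 1.** The function $\tau:[0,1]\to[0,1]$ is $L$-Lipschitz.

**Assumption 2.** For some $C\ge0$ and $\gamma\le1/2$,

$$\mathcal R_n(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(X_i)\le Cn^{-\gamma},$$

where the $\sigma_i$ are independent uniform signs, independent of the data.

Inserting absolute values or taking the worst case over $X_1,\dots,X_n$ can only increase $\mathcal R_n$. Our result therefore also holds under those definitions.

**High-level road map.** Let $\mathcal U$ consist of the following $2m+1$ functions of a data point $z=(x,a,y)$ and a prediction $b\in\{0,1\}$:

$$\mathbf 1(b=y),\qquad\mathbf 1_{\mathcal E_j}(z),\qquad\mathbf 1_{\mathcal E_j}(z)\,g_j(z,b)\qquad(1\le j\le m).$$

Write $u_h(z)=u(z,h(x))$ and define

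$$D=\max_{u\in\mathcal U}\ \sup_{h\in\mathcal H}|(P_n-P)u_h|.$$

The proof has two steps:

1. Bound the gap in terms of $D$, deterministically.
2. Show that $D$ is small with high probability.

## 3 Methodology

We state the two steps and deduce the theorem. Appendix A proves both steps.

### 3.1 Step 1: A bound that holds on every sample

**Proposition 1.** *Under Assumption 1, for every training sample and every $h\in\mathcal H$,*

$$\Delta(h)\le\widehat\Delta(h)+(2L+4\kappa)D.$$

Proposition 1 is where the simplification occurs. We multiply the error $\hat\mu_j-\mu_j$ by the *population* probability $p_j$. The random denominator then appears only inside $\hat\mu_j$, which lies in $[0,1]$ however small the group is.

### 3.2 Step 2: Bounding the deviation

**Proposition 2.** *For $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$D\le2\mathcal R_n(\mathcal H)+\sqrt{\frac{\log((4m+2)/\eta)}{2n}}.$$

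Proposition 2 involves only ordinary averages of $n$ independent terms. Substituting it into Proposition 1, and using Assumption 2 and $n^{-1/2}\le n^{-\gamma}$, proves the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\eta\in(0,1)$. With probability at least $1-\eta$, every $h\in\mathcal H$ satisfies*

$$\Delta(h)\le\widehat\Delta(h)+B_n,\qquad B_n:=(2L+4\kappa)\left(2C+\sqrt{\tfrac12\log\tfrac{4m+2}{\eta}}\right)n^{-\gamma}.$$

*On this event, every solution $h$ of (1), for every feasible threshold $\delta$, satisfies*

$$\Delta(h)\le B_n=\widetilde O(n^{-\gamma}).$$

The last assertion, for a single $\delta$, is the theorem of [8]. As there, $\widetilde O$ hides polynomial factors in $\log(1/\eta)$.

Theorem 3 feeds directly into the lower confidence interval of [8]. Suppose calibration data give bounds $\mathrm{acc}(h)\le U$ and $\Phi(h)\ge\ell$, with $U,\ell\in[0,1]$, each valid with probability at least $1-\alpha/2$. Since $\tau$ is non-decreasing, with probability at least $1-\alpha-\eta$,

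$$\tau(U)\ge\tau(\mathrm{acc}(h))=\Phi(h)-\Delta(h)\ge\ell-\widehat\Delta(h)-B_n.$$

## 4 Related works

The only earlier proof of the theorem that we know is that of Taufiq, Ton and Liu [8]. We keep their idea of raising the accuracy level slightly and paying for the shift with the Lipschitz constant. Their probabilistic estimates come from Lemmas 4 and 6 of Agarwal et al. [1], and conditioning on group membership already appears in Woodworth et al. [9]. The table compares the arguments.

| Task | Proof in [8], with the lemmas of [1] | This proof |
|---|---|---|
| Unconditional averages | Quoted Rademacher and contraction bounds | Same method, written out from McDiarmid's inequality |
| Conditional averages | Conditioning, then uniform convergence at a random sample size | Identity (2) |
| Small groups | Chernoff bound, requiring $np_j\ge8\log(4m/\eta)$ | Not needed |
| Comparison with $\tau$ | Auxiliary optimiser, shown feasible by two probability estimates | Deterministic comparison |
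| Shifted accuracy is unattainable | Not treated | Included |

Súkeník and Lampert [7] compare empirical and population Pareto fronts for general objectives. They observe that an empirically Pareto-optimal model cannot be beaten in every objective by more than twice the uniform error. This is also the comparison behind the first case of Proposition 1. They assume a uniform bound for each objective, so applying their result here still requires a bound for the fairness metric.

The individual tools are classical. Identity (2) is a form of the usual decomposition of a ratio estimator [3], and Grünewälder [4] studies uniform rates for such estimators of conditional expectations. Proposition 2 follows the standard Rademacher argument [2]. It uses the fact that a function of a binary prediction is affine, as in [1, Lemma 4], and the convexity proof of the contraction principle [5, Chapter 4]. Our contribution is to arrange these tools so that the group-wise probabilistic analysis disappears.

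## 5 Discussion and Limitations

The convergence of the trade-off gap reduces to a deterministic inequality and one concentration bound. Theorem 3 also separates optimisation error from sampling error. A model trained with a surrogate loss pays its empirical gap $\widehat\Delta(h)$ in addition to the same statistical term $B_n$.

**Limitations.** Firstly, the theorem in [8] treats the $p_j$ as constants, and we have not optimised the dependence on them. Our bound contains $n^{-\gamma}/p_j$, whereas the group-wise analysis gives $(np_j)^{-\gamma}$, which is better for rare groups. Secondly, Assumption 1 is restrictive because it includes unattainable accuracies. Appendix B shows that it cannot simply be restricted to attainable ones, although a local assumption suffices at a fixed interior threshold.

## Appendix A: Proofs

### A.1 The deterministic bound

*Proof of Proposition 1.* For any classifier, put $\hat p_j=P_n\mathbf 1_{\mathcal E_j}$. Then $p_j\mu_j=P(\mathbf 1_{\mathcal E_j}g_j)$ and $\hat p_j\hat\mu_j=P_n(\mathbf 1_{\mathcal E_j}g_j)$, even if $\hat p_j=0$. In the identity

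$$p_j(\hat\mu_j-\mu_j)=(\hat p_j\hat\mu_j-p_j\mu_j)-\hat\mu_j(\hat p_j-p_j),\tag{2}$$

both terms on the right therefore have absolute value at most $D$. Hence, throughout $\mathcal H$,

$$|\widehat\Phi-\Phi|\le2\kappa D\qquad\text{and}\qquad|\widehat{\mathrm{acc}}-\mathrm{acc}|\le D,\tag{3}$$

where the second bound is part of the definition of $D$. Now fix $h$ and let $\psi=\mathrm{acc}(h)$.

*Case $\psi+2D\le1$.* By (3), any $h'$ with $\mathrm{acc}(h')\ge\psi+2D$ has $\widehat{\mathrm{acc}}(h')\ge\widehat{\mathrm{acc}}(h)$. Thus $\widehat\Phi(h)\le\widehat\Phi(h')+\widehat\Delta(h)$. Applying (3) to both sides and taking the infimum over $h'$ gives

$$\Phi(h)\le\tau(\psi+2D)+\widehat\Delta(h)+4\kappa D.$$

This also holds if there is no such $h'$, since then $\tau(\psi+2D)=1$. The claim follows from $\tau(\psi+2D)\le\tau(\psi)+2LD$.

*Case $\psi+2D>1$.* If $\mathrm{acc}(h')\ge\psi$, then $h$ and $h'$ each err with probability less than $2D$, so they disagree with probability less than $4D$. Hence $|\mu_j(h)-\mu_j(h')|\le4D/p_j$, and so $\Phi(h)\le\Phi(h')+4\kappa D$. Taking the infimum over $h'$ gives $\Delta(h)\le4\kappa D$. ∎

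### A.2 Concentration of $D$

We use McDiarmid's inequality [6] in the following form. If a function $S$ of $n$ independent variables changes by at most $1/n$ when any one variable is changed, then $\mathbb P(S>\mathbb ES+t)\le e^{-2nt^2}$ for all $t>0$.

*Proof of Proposition 2.* The variable $D$ is the maximum of the $4m+2$ variables

$$S_v=\sup_h(P_n-P)v_h,\qquad v=\pm u,\quad u\in\mathcal U.$$

Fix $v$. Since $h$ is binary, $v_h(z)=v(z,0)+w(z)h(x)$, where $w(z)=v(z,1)-v(z,0)\in[-1,1]$. The term $(P_n-P)v(\cdot,0)$ does not depend on $h$ and has mean zero. With an independent copy $Z'_1,\dots,Z'_n$ of the sample, we get

$$\begin{aligned}
\mathbb ES_v&=\mathbb E\sup_h(P_n-P)(wh)\\
&\le\mathbb E\sup_h\frac1n\sum_i\sigma_i\big(w(Z_i)h(X_i)-w(Z'_i)h(X'_i)\big)\\
&\le2\,\mathbb E\sup_h\frac1n\sum_i\sigma_iw(Z_i)h(X_i)\ \le\ 2\mathcal R_n(\mathcal H).
\end{aligned}$$

The first inequality is Jensen's, together with the fact that swapping $Z_i$ and $Z'_i$ preserves the joint law. The second splits the supremum. For the third, fix the sample and consider

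$$(w_1,\dots,w_n)\mapsto\mathbb E_\sigma\sup_h\sum_i\sigma_iw_ih(X_i).$$

This function is convex, so its maximum on $[-1,1]^n$ is attained at a vertex. By symmetry of the signs, its value at every vertex equals its value at $(1,\dots,1)$.

Finally, $v$ takes values in an interval of length one, so changing one training point changes $S_v$ by at most $1/n$. McDiarmid's inequality and a union bound give

$$\mathbb P\big(D>2\mathcal R_n(\mathcal H)+t\big)\le(4m+2)e^{-2nt^2}.$$

Choose $t$ so that the right side equals $\eta$. ∎

## Appendix B: The role of the Lipschitz assumption

This appendix is not needed for Theorem 3.

**Attainable accuracies alone do not suffice.** Let $X=A$ be a uniform bit and let $Y$ be an independent uniform bit. Take $\mathcal H=\{h_0,h_1\}$ with $h_0(x)=0$ and $h_1(x)=x$, so that $\mathcal R_n(\mathcal H)\le n^{-1/2}$. Let $\Phi$ be the demographic parity violation,

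$$\Phi(h)=\big|\mathbb E[h(X)\mid A=1]-\mathbb E[h(X)\mid A=0]\big|.$$

Both classifiers have accuracy $1/2$, while $\Phi(h_0)=0$ and $\Phi(h_1)=1$. Thus $\tau=0$ on the whole attainable range $[0,1/2]$.

Take $\delta=1/2$ and $n$ odd. The indicators that $h_0$ and $h_1$ are correct on a given point are independent uniform bits. So with probability $1/4$, only $h_1$ is feasible for (1), and the solution has gap $1$ however large $n$ is.

**A local assumption suffices at a fixed threshold.** Suppose $\tau$ is $L$-Lipschitz only on $[\delta-r,\delta+r]\subseteq[0,1]$, and suppose $D\le r$. The bounds (3) do not use Assumption 1. They show that a solution $h$ of (1) has accuracy at least $\delta-D$, and that every classifier with accuracy at least $\delta+D$ is feasible. Comparing $h$ with these classifiers as in Appendix A.1, and using the monotonicity of $\tau$, gives

$$\Delta(h)\le\tau(\delta+D)-\tau(\delta-D)+4\kappa D\le(2L+4\kappa)D.$$

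Under Assumption 2, we therefore still have $\Delta(h)\le B_n$ with probability at least $1-\eta$, once the bound in Proposition 2 is at most $r$.
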